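# Globally Tempered Metadynamics Converges for Driven Diffusions with Weak Driving or Fast Hidden Variables

Claude

*Autonomous unpublished manuscript*

Convergence arguments for metadynamics rest on the Boltzmann form of the biased steady state, which is generally lost when a nonconservative force acts. This Letter proves that globally tempered metadynamics can do without it. The setting is overdamped Langevin dynamics on a torus with smooth forces, with some of the coordinates serving as collective variables. Gaussian hills of any fixed width are deposited at finite intervals along one trajectory. With probability one the bias, less its mean, converges with all derivatives to the unique potential that flattens the sampled distribution, provided that either the driving is weak, or the hidden variables are fast or act weakly on the collective ones. In the second case the driving may be arbitrarily strong. The bias is not assumed to stay bounded. Examples show that the mean-field equation can be linearly unstable when neither condition holds, and that for well-tempered metadynamics it can be unstable even without hidden variables.

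---

Metadynamics [1] explores a rugged landscape by raising a bias potential wherever a few collective variables (CVs) have already been. Tempering shrinks the added hills so that the bias can settle. Well-tempered metadynamics (WTMetaD) [2] sets the height of a hill from the bias at its center. Globally tempered metadynamics (GTMetaD), proposed by Dama, Parrinello, and Voth [3], uses one height for all locations. Neither rule refers to an energy function, so both can be run unchanged on a sheared fluid, a motor under torque, or particles with nonreciprocal interactions. Whether they then converge, and to what, is the subject of this Letter.

The existing theory concerns equilibrium. Bussi *et al.* [4] and Jourdain *et al.* [5] studied untempered hills and the role of the adiabatic hypothesis. Dama *et al.* [3] treated both temperings without a separation of time scales, assuming that the bias stays in a compact set, by reducing them to an ordinary differential equation (ODE) with a relative entropy as Lyapunov function. Badanin and Rogacheva [6] proved convergence of that ODE for a periodic CV. Almost sure convergence is known for discrete CVs [7] and for a related biasing method [8]. All of these convergence results use the fact that a bias $V$ multiplies the stationary density by $e^{-V/T}$. The closest work without that fact is due to Lelièvre, Maurin, and Monmarché [9]. They constructed stationary states for the mean-field equation of a different method, the adaptive biasing force, under nonconservative forces, and proved convergence under a smallness condition.

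I know of no convergence theorem for metadynamics itself in a driven system. There a bias redirects steady currents, its effect on the sampled distribution is nonlocal, and no formula for that distribution is available in general. This Letter gives such a theorem for GTMetaD applied to overdamped dynamics with weak driving or nearly autonomous CVs.

The argument has two ingredients. One is a Lyapunov function to which steady currents do not contribute. The other is a way of using it along the actual trajectory without a bound on the mixing time. A guiding example comes first, then the general statement, a comparison with WTMetaD, and the passage to the stochastic algorithm. The Supplemental Material below completes all proofs.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and normalize all integrals over tori to total volume one. The state consists of CVs $s\in\mathbb T^d$ and hidden variables $y\in\mathbb T^{d'}$, with $d\ge1$ and $d'\ge0$. Under a bias $V(s)$ it obeys

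$$ds=[b(s,y)-\nabla V(s)]\,dt+\sqrt{2T}\,dB,\qquad dy=\eta^{-1}f(s,y)\,dt+\sqrt{2T/\eta}\,dB'. \tag{1}$$

Here $B,B'$ are independent Brownian motions, $T>0$, and $\eta\in(0,1]$ is the relative time scale of the hidden variables. The forces $b,f$ are smooth and need not derive from a potential. A nonlinear periodic CV fits this form if it is tethered to an auxiliary coordinate [10]. Write $L_V$ for the generator and $\pi_V$ for its unique stationary density. For any density $\pi$, write $\bar\pi(s)$ for its CV marginal. Call $V$ *flattening* if $\bar\pi_V=1$.

The hill is the Gaussian of width $\delta>0$ summed over periodic images, $G(s)=\sum_{k\in\mathbb Z^d}G_ke^{ik\cdot s}$ with $G_k=e^{-\delta^2|k|^2/2}$. Split the bias into its mean $\bar V$ and the driving bias $\tilde V=V-\bar V$. The GTMetaD rule of Ref. [3] is

$$V_{n+1}=V_n+w_nG(\cdot-s_{n+1}),\qquad w_n=\omega[\tilde V_n]\,e^{-\bar V_n/\Delta T},\qquad V_0=0. \tag{2}$$

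The bias $V_n$ acts between $t_n=n\Delta t$ and $t_{n+1}$, and $s_n=s(t_n)$. The parameters $\Delta t,\Delta T>0$ are arbitrary. Throughout, the functional $\omega$ lies between two positive constants and is Lipschitz in the supremum norm; a constant will do.

Since $\bar V_{n+1}=\bar V_n+w_n$, the increments of $e^{\bar V_n/\Delta T}$ lie between two positive constants. Hence, with deterministic constants and for $n\ge2$,

$$w_n\asymp 1/n,\qquad |w_{n+1}-w_n|\le C/n^2,\qquad \tau_n:=\sum_{j<n}w_j\asymp\ln n. \tag{3}$$

In the time scale $\tau$, instantaneous relaxation would give the ODE

$$d\tilde V/d\tau=G*\bar\pi_V-1. \tag{4}$$

As a guiding example, take $d'=0$ and an arbitrary force $b$. Compare a bias $V$ with a reference bias $V_\circ$, and set $u=V-V_\circ$ and $p=\pi_V/\pi_{V_\circ}$. If $\pi_{V_\circ}v$ is the steady current under $V_\circ$, the steady current under $V$ is $\pi_V(v-\nabla u-T\nabla\ln p)$. Both are divergence free. Integrate the second against $\nabla\ln p$. The term containing $v$ is $\int\pi_{V_\circ}v\cdot\nabla p=0$, a cancellation familiar from nonreversible sampling [11]. What remains is

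$$\int\pi_V\nabla u\cdot\nabla\ln p=-T\int\pi_V|\nabla\ln p|^2. \tag{5}$$

To turn this into a Lyapunov function, use two Hilbert norms on functions modulo constants,

$$|\psi|_1^2=\int|\nabla\psi|^2,\qquad \|\psi\|_H^2=\sum_{k\ne0}|k|^2|\psi_k|^2/G_k, \tag{6}$$

where $\psi_k$ are Fourier coefficients. The second is the quadratic form that appears in the stationary law of self-repelling diffusions [4,12]. It satisfies $\langle\psi,G(\cdot-s)\rangle_H=-\Delta\psi(s)$ and $\langle\psi,G*\rho\rangle_H=\langle\psi,\rho\rangle_1$.

Now write the Helmholtz decomposition $b=\nabla V_*+v$ with $\nabla\cdot v=0$. The bias $V_*$ is flattening. Take it as the reference and suppose for the moment that $\|V_*\|_H<\infty$. Then Eqs. (4) and (5) give

$$\frac{d}{d\tau}\frac12\|V-V_*\|_H^2=-T\int\frac{|\nabla\pi_V|^2}{\pi_V}. \tag{7}$$

The right side is negative unless sampling is flat, whatever the width of the hills and however strong the flow $v$.

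Hidden variables complicate this, because a change of bias can change the mean force that they exert on the CVs. The effect is harmless in two regimes. Let $\operatorname{osc}_yb=\sup_{s,y,y'}|b(s,y)-b(s,y')|$.

**Theorem 1.** *There are positive thresholds $\varepsilon_A(U,T,\eta)$ and $\varepsilon_B(M,T,d,d')$ with the following property. Suppose that either*

*(A) $\|(b,f)+\nabla U\|_{C^1}\le\varepsilon_A$ for a smooth potential $U(s,y)$, or*

*(B) $|b|,|f|\le M$ and $\sqrt\eta\,\operatorname{osc}_yb\le\varepsilon_B$.*

*Then there is exactly one smooth flattening bias $V_*$ of zero mean. For every initial state, the algorithm of Eqs. (1) and (2) satisfies, with probability one,*

$$\|\tilde V_n-V_*\|_{C^r}=O\big((\ln\ln n)^{-j}\big)\qquad\text{for all } r,j\ge0. \tag{8}$$

Neither threshold depends on $\delta$, $\Delta t$, $\Delta T$, or $\omega$. Condition (A) covers a neighborhood of every equilibrium system of the form (1), however poor its CVs. Condition (B) holds for any given forces once $\eta$ is small enough, and for every $\eta$ if $b$ does not depend on $y$.

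The end state has a simple meaning. Let $b_0(s)$ be the mean of $b$ in the steady state of the hidden variables at frozen $s$. As $\eta\to0$, $V_*$ tends uniformly to the Helmholtz potential $\Delta^{-1}\nabla\cdot b_0$ (Sec. S1). In particular, let an equilibrium system with free energy $F(s)$ be driven by a divergence-free force $v(s)$ on the CVs, such as a constant torque or an incompressible flow. Then the limit is $-F$ up to a constant, at any driving strength. Without hidden variables this identity is exact.

The proof replaces Eq. (7) by an inequality that also tolerates imperfect relaxation. For a smooth zero-mean bias $V$ and a smooth positive probability density $\pi$, put $u=V-V_*$ and

$$e=\int\bar\pi\big(|\nabla\ln\bar\pi|^2+|\nabla u|^2\big),\qquad \mathcal R=\|L_V^*\pi\|_{L^1}\big(1+\|\ln\pi\|_\infty+\|u\|_\infty\big).$$

Under (A) or (B) there are constants $c_0,C>0$, independent of $V$ and $\pi$, such that (Sec. S2)

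$$\int\nabla u\cdot\nabla\bar\pi\le-c_0e+C\mathcal R. \tag{9}$$

Local tempering behaves differently. The WTMetaD counterpart of Eq. (4) is [3]

$$d\tilde V/d\tau=G*\big(e^{-\tilde V/\Delta T}\bar\pi_V\big)-\text{its mean}. \tag{10}$$

Call a fixed point *linearly unstable* if the linearization there has an eigenvalue with positive real part.

**Theorem 2.** *Let $d'=0$, and let $\mu_*$ be the steady density of the unbiased dynamics at temperature $T+\Delta T$.*

*(a) Up to a constant, the only smooth fixed point of Eq. (10) is $V_\circ=\Delta T\ln\mu_*$.*

*(b) If $G$ is replaced by a point mass, then after a change of time $\mu=e^{V/\Delta T}/\int e^{V/\Delta T}$ obeys $\dot\mu=\pi_V-\mu$. Along every smooth solution, the Fisher information $I=\int\mu|\nabla\ln(\mu/\mu_*)|^2$ satisfies $\dot I\le-I$.*

*(c) For every Gaussian width $\delta>0$ and every $\Delta T\ge8T$, there is a smooth force on $\mathbb T^2$ for which the fixed point is linearly unstable.*

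For (a), all $G_k$ are nonzero, so $V$ is a fixed point exactly when $\pi_V=\mu$. Since $\mu\nabla V=\Delta T\nabla\mu$, this says $(T+\Delta T)\nabla^2\mu=\nabla\cdot(b\mu)$, that is, $\mu=\mu_*$.

For (b), point hills give $\dot V\propto\pi_V/\mu$ up to an additive constant, and hence $\dot\mu\propto\pi_V-\mu$ with a positive factor. With $g=\mu/\mu_*$ and $p=\pi_V/\mu_*$, differentiation gives

$$\dot I=2\int\pi_V\nabla\ln g\cdot\nabla\ln p-\int\pi_V|\nabla\ln g|^2-I. \tag{11}$$

The first term is nonpositive by Eq. (5), because $\nabla u=\Delta T\nabla\ln g$. Part (c) is proved in Sec. S6.

At the fixed point, the usual WTMetaD estimator $-(1+T/\Delta T)V$ therefore returns $-(T+\Delta T)\ln\mu_*$, the landscape of a hotter system. For a driven system this generally differs from the landscape at temperature $T$. Part (c) shows that positive definite hills, which ensure stability at equilibrium [3], no longer do so. For the same force and the same hills, GTMetaD converges by Theorem 1. This is a rigorous instance of the advantage that Ref. [3] anticipated for global tempering.

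Driving and hidden variables together can destabilize both methods, so Eq. (9) cannot hold without some restriction. In the next example the CV chases a hidden variable that flees from it.

**Theorem 3.** *Let $d=d'=\eta=1$, $b=2\lambda\sin(y-s)$, and $f=\lambda\sin(y-s)$. For large $\lambda$ and every $\delta$, the bias $V=0$ is a linearly unstable fixed point of Eq. (4). If $\Delta T>5T$, the same holds for Eq. (10).*

It remains to connect Eq. (9) with the stochastic algorithm. The usual averaging argument needs equilibration under each bias encountered. A priori, however, the bias has barriers of order $\ln n$, so the equilibration time could exceed the age of the simulation. The way around this is that Eq. (9) asks only for a density that has nearly stopped changing, and even a trapped system soon provides one. Let $\Lambda=2+\|V\|_{C^2}$, and let $\pi_t$ be the density at time $t\ge1$ under a fixed bias $V$, from any starting point. Then (Sec. S3)

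$$\|\ln\pi_t\|_\infty\le C\Lambda^2,\qquad \|L_V^*\pi_t\|_{L^1}\le C\Lambda/\sqrt t. \tag{12}$$

These bounds are polynomial in the bias, so the accumulated error in Eq. (9) is finite. The bias must then return very close to $V_*$ in every sufficiently long window of $\tau$, and a local estimate keeps it close between returns (Secs. S4 and S5).

Within the regimes (A) and (B), global tempering thus needs neither detailed balance nor an assumed bound on the bias. The thresholds are not explicit, and the guaranteed rate is slow. Inertial dynamics and nonperiodic CVs are not covered. Theorems 2 and 3 concern the ODEs only, and I have not proved either convergence or divergence of the stochastic WTMetaD algorithm under driving. Theorem 2(b) suggests that sufficiently narrow hills are the place to look for a positive result.

---

## Supplemental Material

Constants $c,C>0$ may change from line to line. Biases are identified with their zero-mean parts. For a function $\psi(s,y)$, $\psi_\pi(s)$ is its conditional mean given $s$ under $\pi$, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. Fix $q=d+d'+1$.

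### S1. Flattening biases

Besides the Calderón–Zygmund and Schauder estimates [13], the following result is used [14]. A positive solution of $\Delta\pi=\nabla\cdot(\beta\pi)$ on a ball obeys a Harnack inequality and a Hölder estimate on the concentric ball of half the radius. For $q$ greater than the dimension, the constants depend only on $q$, the dimension, the radius, and $\|\beta\|_{L^q}$.

Integrating the stationary equation for $\pi=\pi_V$ over $y$ gives

$$T\Delta\bar\pi=\nabla\cdot[(b_\pi-\nabla V)\bar\pi].$$

If $\bar\pi=1$, then $b_\pi-\nabla V$ is divergence free. The converse follows on testing with $\bar\pi$. Thus the flattening biases are the fixed points of $\Phi(V)=\Delta^{-1}\nabla\cdot b_{\pi_V}$. By Schauder estimates $\Phi$ maps $C^{1,1/2}$ continuously and boundedly into $C^{2,1/2}$, so it is compact on $C^{1,1/2}$.

Let $M$ bound $|b|$ and $|f|$, and suppose $V=\vartheta\Phi(V)$ with $0\le\vartheta\le1$. Since $|b_\pi|\le M$,

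$$\|\nabla V\|_{L^q}\le CM. \tag{S1}$$

The quoted result bounds $\pi_V$ above, below, and in some $C^\alpha$. This bounds $b_\pi$ in $C^\alpha$, then $V$ and $\pi_V$ in $C^{1,\alpha}$, then $b_\pi$ in $C^1$, and finally $V$ and $\pi_V$ in $C^{1,1/2}$. The bounds depend only on $T$, $\eta$, the dimensions, and $\|(b,f)\|_{C^1}$. The Leray–Schauder theorem [13, Theorem 11.3] gives a fixed point $V_*$, which is smooth by iteration. Fix one, and write $\pi_*=\pi_{V_*}$.

Three consequences are needed. First,

$$\max_y\pi_*(s,y)\le Q\min_y\pi_*(s,y),\qquad Q=Q(M,T,d,d'), \tag{S2}$$

uniformly in $\eta$. Indeed, in the coordinates $(s/\sqrt\eta,y)$ the stationary equation has principal part $T\Delta$ and drift $(\sqrt\eta(b-\nabla V_*),f)$. By Eq. (S1), the $L^q$ norm of this drift on a ball of fixed radius is at most $C(1+\eta^{1/2-d/(2q)})\le 2C$. Harnack's inequality on a ball containing a full period of $y$ gives Eq. (S2).

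Second, let $(b,f)\to-\nabla U$ in $C^1$ at fixed $\eta$. The pairs $(V_*,\pi_*)$ are precompact in $C^1$. Any limit is a flattening bias with its Gibbs density. It is therefore $V=-F$ up to a constant and $\pi=e^{-(U-F)/T}$, where $F=-T\ln\int e^{-U/T}dy$. Hence $(V_*,\pi_*)$ converges to this pair in $C^1$.

Third, let $\eta\to0$ at fixed forces. Equation (S2) gives $\pi_*\le Q$. Multiplying the stationary equation by $\eta$ and using Eq. (S1) shows that $\int\pi_*(f\cdot\nabla_y+T\Delta_y)\varphi\to0$ for smooth $\varphi$. So every weak limit of $\pi_*$ is, for almost every $s$, the steady density of $y$ at frozen $s$. Thus $b_{\pi_*}\to b_0$ weakly in $L^q$. The operator $\Delta^{-1}\nabla\cdot$ is compact from $L^q$ to $C^0$, so $V_*\to\Delta^{-1}\nabla\cdot b_0$ uniformly.

### S2. Proof of Eq. (9)

Set $p=\pi/\pi_*$. The separation into marginal and conditional errors below follows the analysis of adaptive biasing forces [9,15]. Two inequalities are needed.

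The first is

$$\|\psi_\pi-\psi_{\pi_*}\|_\pi\le\sqrt{2Q}\,(\operatorname{osc}_y\psi)\,\|\nabla_y\ln p\|_\pi. \tag{S3}$$

Fix $s$, and let $k=p/\bar\pi$ be the ratio of the conditional densities. Bound $|k-1|$ by the average of $|k(y)-k(y')|$ over $y'$, and factor this difference of squares. Cauchy–Schwarz gives $\int|k-1|\pi_*\,dy\le2(2\operatorname{Var}\sqrt k)^{1/2}$, with the variance taken under $\pi_*(s,\cdot)$. By Eq. (S2) this density has Poincaré constant at most $Q$, so $\operatorname{Var}\sqrt k\le(Q/4)\int k\pi_*|\nabla_y\ln p|^2dy$. Squaring and integrating against $\bar\pi$ proves Eq. (S3).

The second holds on a torus of dimension less than $q$, for smooth $\rho>0$, smooth $\varphi$, and smooth divergence-free $J$:

$$\Big|\int\rho\,J\cdot\nabla\varphi\Big|\le C\|J\|_{L^q}\Big(\int\rho|\nabla\ln\rho|^2\Big)^{1/2}\Big(\int\rho|\nabla\varphi|^2\Big)^{1/2}. \tag{S4}$$

Write $J_i=\bar J_i+\sum_j\partial_j\Psi_{ij}$, where $\bar J$ is constant and $\Psi_{ij}=\Delta^{-1}(\partial_jJ_i-\partial_iJ_j)$. The tensor $\Psi$ is antisymmetric, and $\|\Psi\|_\infty\le C\|J\|_{L^q}$ by Sobolev embedding. Its contribution is $-\sum_{ij}\int\Psi_{ij}\,\partial_j\rho\,\partial_i\varphi$, which obeys the bound.

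For the constant part, work on a circle parallel to axis $i$, on which $\rho$ has minimum $\rho_0$. There $\int\rho\,\partial_i\varphi=\int(\rho-\rho_0)\partial_i\varphi$, and

$$(\rho-\rho_0)/\sqrt\rho\le2(\sqrt\rho-\sqrt{\rho_0})\le C\Big(\int|\partial_i\sqrt\rho|^2\Big)^{1/2}.$$

Cauchy–Schwarz along the circles and then across them completes Eq. (S4).

Now let $D=(\nabla_s,\eta^{-1/2}\nabla_y)$ and $v=(b-\nabla V_*,\eta^{-1/2}f)-TD\ln\pi_*$, so that $D\cdot(\pi_*v)=0$. Integration by parts gives

$$\int\pi\,(v-Du-TD\ln p)\cdot D\varphi=\int\varphi\,L_V^*\pi=O(\mathcal R) \tag{S5}$$

whenever $\varphi$ is a fixed linear combination of $u$, $\ln p$, and $\ln\bar\pi$. Constants in $O(\cdot)$ may depend on the system, but not on $V$ or $\pi$. For $\varphi=\ln p$ the term in $v$ vanishes, and Cauchy–Schwarz gives

$$T\|D\ln p\|_\pi\le\|\nabla u\|_\pi+O(\sqrt{\mathcal R}). \tag{S6}$$

Neither (A) nor (B) has been used so far.

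*Case (A).* By Sec. S1, as $\varepsilon_A\to0$ the quantities $\pi_*$, $1/\pi_*$, and $\nabla\pi_*$ stay bounded, while $\|v\|_\infty\to0$. Take $\varphi=u+T\ln p$ in Eq. (S5). Equation (S4) with $\rho=p$ gives

$$\|D\varphi\|_\pi^2=\int p\,\pi_*v\cdot D\varphi+O(\mathcal R)\le C\|v\|_\infty\|D\ln p\|_\pi\|D\varphi\|_\pi+O(\mathcal R).$$

By Eq. (S6), $\|D\varphi\|_\pi\le C\|v\|_\infty\|\nabla u\|_\pi+O(\sqrt{\mathcal R})$. Differentiating $\bar\pi=\int p\,\pi_*\,dy$ gives

$$\nabla u+T\nabla\ln\bar\pi=(\nabla_s\varphi)_\pi+T(\nabla_s\ln\pi_*)_\pi.$$

Here $(\nabla_s\ln\pi_*)_{\pi_*}=\nabla\bar\pi_*=0$ and $T\nabla_y\ln p=\nabla_y\varphi$. By Jensen's inequality and Eq. (S3), the right side has norm at most $C\|D\varphi\|_\pi$. For small $\varepsilon_A$, therefore,

$$\|\nabla u+T\nabla\ln\bar\pi\|_\pi^2\le\tfrac12\|\nabla u\|_\pi^2+O(\mathcal R).$$

Expanding the square gives Eq. (9).

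*Case (B).* In this paragraph $C$ depends only on $M,T,d,d'$. Put $\bar v=b_{\pi_*}-\nabla V_*$, $\beta=b_\pi-b_{\pi_*}$, and $\bar I=\|\nabla\ln\bar\pi\|_\pi^2$. The field $\bar v$ is divergence free, with $\|\bar v\|_{L^q}\le C$ by Eq. (S1). Equations (S3) and (S6) give

$$\|\beta\|_\pi\le C\varepsilon_B\|\nabla u\|_\pi+O(\sqrt{\mathcal R}).$$

For test functions of $s$ alone, Eq. (S5) reads

$$\int\bar\pi\,(\bar v+\beta-\nabla u-T\nabla\ln\bar\pi)\cdot\nabla\varphi=O(\mathcal R).$$

Take $\varphi=u+T\ln\bar\pi$. Equation (S4) gives $\|\nabla\varphi\|_\pi\le C\sqrt{\bar I}+\|\beta\|_\pi+O(\sqrt{\mathcal R})$. For small $\varepsilon_B$ the term in $\beta$ can be absorbed, leaving

$$\|\nabla u\|_\pi\le C\sqrt{\bar I}+O(\sqrt{\mathcal R}).$$

Next take $\varphi=\ln\bar\pi$. For small $\varepsilon_B$,

$$\int\nabla u\cdot\nabla\bar\pi\le-T\bar I+\|\beta\|_\pi\sqrt{\bar I}+O(\mathcal R)\le-\tfrac T2\bar I+O(\mathcal R).$$

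The last two displays give Eq. (9).

Uniqueness of $V_*$ follows in both cases. If $V$ is flattening and $\pi=\pi_V$, then $\mathcal R$ and the left side of Eq. (9) vanish, so $\nabla u=0$.

### S3. Proof of Eq. (12)

Let $P_t$ be the semigroup of $L=L_V$ on continuous functions, and let $\sigma=\Lambda^{-2}$. In units of length $1/\Lambda$ and time $\sigma$, the drift is bounded in $C^1$ independently of $V$. The parabolic Harnack inequality and interior Schauder estimates [16] therefore give constants $\gamma\in(0,1)$ and $C$, independent of $V$, such that

$$P_{3\sigma}\varphi\ge\gamma P_t\varphi\quad(\varphi\ge0,\ \sigma\le t\le2\sigma),\qquad \|LP_\sigma\|\le C/\sigma.$$

Chaining $O(\Lambda^2)$ Harnack inequalities for the forward equation gives $\pi_t(x)\le e^{C\Lambda^2}\pi_{t+1/2}(x')$ for all states $x,x'$ and $t\ge1/2$. Integrating over $x$ or over $x'$ proves the first bound in Eq. (12).

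The second uses the argument behind the zero–two law [17]. For $0\le a\le\sigma$,

$$P_{3\sigma}=\gamma P_\sigma\frac{1+P_a}{2}+(1-\gamma)S,$$

where $S$ is a Markov operator commuting with the semigroup. Summing the absolute differences of adjacent binomial probabilities gives

$$\Big\|\Big(\frac{1+P_a}{2}\Big)^k(P_a-1)\Big\|\le C(k+1)^{-1/2}.$$

In the binomial expansion of $P_{3\sigma}^m$, the exponent $k$ has the binomial law with parameters $m,\gamma$. The mean of $1/(k+1)$ is at most $1/(\gamma m)$, so $\|P_{3m\sigma}(P_a-1)\|\le Cm^{-1/2}$. Multiply the identity

$$\sigma L=(P_\sigma-1)-\int_0^\sigma(P_a-1)L\,da$$

by $P_{(3m+1)\sigma}$. This gives $\|LP_{(3m+1)\sigma}\|\le C\sigma^{-1}m^{-1/2}$. Since $\|LP_t\|$ is nonincreasing, it is at most $C\Lambda/\sqrt t$ for $t\ge1$. Finally, $\|L^*\pi_t\|_{L^1}\le\|LP_t\|$ by duality.

### S4. Averaging along the trajectory

By Eq. (3), $\|V_n\|_H\le C\ln n$, and the $H$ norm controls every $C^r$ norm. Let $\mathcal F_n$ be the history up to $t_n$. Put $N=\lceil n^{1/4}\rceil$ and $n'=n-N$. All sums below start at a large deterministic index.

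Let $\pi^n$ be the density at time $t_{n+1}$ of the process restarted from the actual state at $t_{n'}$, with the bias frozen at $V_{n'}$. It is $\mathcal F_{n'}$-measurable. By Eq. (12), the pair $(V_{n'},\pi^n)$ has residual

$$\mathcal R_n\le Cn^{-1/8}\ln^3n. \tag{S7}$$

Over this interval the true drift differs from the frozen one by at most $CN/n$. By Girsanov's theorem and Pinsker's inequality, the true conditional law given $\mathcal F_{n'}$ is within $CN^{3/2}/n\le Cn^{-1/2}$ of $\pi^n$ in total variation.

Let $h_n(s)$ be $\mathcal F_{n'}$-measurable continuous functions with values in a separable Hilbert space, bounded by $C\ln n$. Then, almost surely,

$$\sup_{m'\ge m}\Big\|\sum_{n=m}^{m'}w_n\Big[h_n(s_{n+1})-\int h_n\bar\pi^n\Big]\Big\|=O(m^{-1/8}). \tag{S8}$$

By summation by parts, it suffices to bound the partial sums with an extra factor $n^{1/8}$. Replacing $w_n$ by $w_{n'}$, and $\pi^n$ by the true conditional law, changes that series by an absolutely convergent one. The resulting terms $Y_n$ are $\mathcal F_{n+1}$-measurable, with $E[Y_n|\mathcal F_{n'}]=0$ and $\|Y_n\|\le Cn^{-7/8}\ln n$. Following McLeish [18], write

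$$Y_n=\sum_{j=0}^{N}\big(E[Y_n|\mathcal F_{n+1-j}]-E[Y_n|\mathcal F_{n-j}]\big).$$

For fixed $j$ the summands are martingale differences in $n$. For $j\ge2$ they occur only when $n>(j-1)^4$. By Doob's inequality, the supremum of their partial sums has $L^2$ norm at most $C(j+1)^{-3/2}\ln(j+2)$. This is summable in $j$, which proves Eq. (S8).

Apply Eq. (S8) to $h_n=\Delta V_{n'}$ and to the $H$-valued function $h_n(s)=G(\cdot-s)$. From now on, work on the event of probability one where both conclusions hold. The letter $Z$ denotes finite random constants.

### S5. Proof of Eq. (8)

Let $m\to\infty$ and $\ell=\ln\ln m$. Call a quantity *negligible* if it is $O(\ell^{-j})$ for every $j$. Splitting a Fourier series at $|k|^2=16\delta^{-2}\ln\tau_m$ and applying Cauchy–Schwarz gives

$$\|\psi\|_{C^r}\le C_r\big(\ell^{\,r+d}|\psi|_1+\tau_m^{-2}\|\psi\|_H\big). \tag{S9}$$

Fix a small deterministic $\kappa>0$, to be chosen in the last step.

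*Step 1: the bias returns near $V_*$.* For any trigonometric polynomial $\zeta$,

$$\|V_{n+1}-\zeta\|_H^2-\|V_n-\zeta\|_H^2=-2w_n\Delta(V_n-\zeta)(s_{n+1})+O(w_n^2).$$

Replacing $V_n$ by $V_{n'}$ on the right costs $O(N/n^2)$, which is summable. Summing and using Eq. (S8) gives, with $Z$ independent of $\zeta$ and $m$,

$$0\le Z(1+\|\zeta\|_H)^2+2\sum_{n<m}w_n\int\nabla(V_{n'}-\zeta)\cdot\nabla\bar\pi^n.$$

Let $e_n$ be the value of $e$ for the pair $(V_{n'},\pi^n)$. By Cauchy–Schwarz,

$$\int\nabla(V_*-\zeta)\cdot\nabla\bar\pi^n\le\tfrac12c_0e_n+C\|V_*-\zeta\|_{C^1}^2.$$

Together with Eqs. (9) and (S7), this yields

$$c_0\sum_{n<m}w_ne_n\le Z(1+\|\zeta\|_H)^2+C\tau_m\|V_*-\zeta\|_{C^1}^2.$$

Take $\zeta$ to be the Fourier truncation of $V_*$ to $|k|^2\le\delta^{-2}\ln\tau_m$. Then $\|\zeta\|_H^2\le C\tau_m^{1/2}$. Since $V_*$ is smooth, every $C^r$ norm of $V_*-\zeta$ is negligible. The right side divided by $\tau_m$ is thus negligible. The indices $n<m$ with $\tau_n\ge(1-\kappa)\tau_m$ carry total weight at least $\kappa\tau_m-C$, so the smallest $e_n$ among them is negligible.

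For that index set $m_0=n'$ and $u=V_{m_0}-V_*$. Poincaré's inequality gives $\|\bar\pi^n-1\|_{L^1}\le C\sqrt{e_n}$, so

$$|u|_1^2\le e_n+C\sqrt{e_n}\,\|u\|_{C^1}^2.$$

Apply Eq. (S9) to $V_{m_0}-\zeta$, whose $H$ norm is at most $C\tau_m$. This bounds $\|u\|_{C^r}$ by $C\ell^{\,r+d}|u|_1$ plus a negligible term. Hence $|u|_1^2$ is at most a negligible multiple of $1+|u|_1^2$. It follows that $|u|_1$ and all $\|u\|_{C^r}$ are negligible. Also $\tau_m-\tau_{m_0}\le\kappa\tau_m+1$.

*Step 2: the ODE stays near $V_*$.* Put $A(V)=1-\bar\pi_V$. By the Fredholm alternative and uniqueness of the steady state, $L_V^*$ is an isomorphism between the zero-mean subspaces of $W^{1,q'}$ and $W^{-1,q'}$, for $q'=2$ and $q'=q$. It depends affinely and continuously on $V\in C^2$. So $\pi_V\in W^{1,q}\subset L^\infty$ depends smoothly on $V$, and its derivative in the direction $\psi$ is $-(L_V^*)^{-1}\nabla_s\cdot(\pi_V\nabla\psi)$. Thus $A'(V)$ is bounded for the norm $|\cdot|_1$ and is norm continuous in $V\in C^2$.

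Apply Eq. (9) to $V=V_*+t\psi$ and $\pi=\pi_V$, and let $t\to0$. This gives $\langle\psi,A'(V_*)\psi\rangle_1\ge c_0|\psi|_1^2$. On some $C^2$ ball $\mathcal B$ about $V_*$, therefore,

$$\langle\psi,A'(V)\psi\rangle_1\ge c|\psi|_1^2,\qquad |A'(V)\psi|_1\le C_1|\psi|_1. \tag{S10}$$

Since $G_k\le1$, the vector field $-G*A$ is $C_1$-Lipschitz on $\mathcal B\cap H$ for the $H$ norm.

Let $W(\tau)$ solve $\dot W=-G*A(W)$ with $W(0)=V_{m_0}$. Put $X=W-W(0)$ and $\epsilon=|W(0)-V_*|_1$. While $W\in\mathcal B$, Eq. (S10) gives

$$-\langle X,\dot W\rangle_H=\langle X,A(W)\rangle_1\ge c|X|_1^2-C_1\epsilon|X|_1. \tag{S11}$$

Integrating, and using $|A(W)|_1\le C_1(|X|_1+\epsilon)$, yields

$$\|X(\tau)\|_H^2+\int_0^\tau|A(W)|_1^2\le C\epsilon^2\tau.$$

Next comes a weighted speed estimate of the kind used for monotone flows [19]. The quantity $\mathcal E=\|\dot W\|_H^2$ satisfies $\mathcal E\le|A(W)|_1|\dot W|_1$ and $\dot{\mathcal E}=-2\langle\dot W,A'(W)\dot W\rangle_1\le-2c|\dot W|_1^2$. Hence

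$$\frac{d}{d\tau}(\tau^2\mathcal E)\le2\tau|A(W)|_1|\dot W|_1-2c\tau^2|\dot W|_1^2\le\frac{|A(W)|_1^2}{2c},$$

and $\mathcal E\le C\epsilon^2/\tau$. The left side of Eq. (S11) is therefore at most $C\epsilon^2$, which gives $|X|_1\le C\epsilon$ uniformly in time. By Eq. (S9), all $\|W(\tau)-V_*\|_{C^r}$ are negligible, uniformly for $\tau\le\tau_m$. In particular, for large $m$ the solution does not leave $\mathcal B$ during this time.

*Step 3: the algorithm follows the ODE.* Consider $n\ge m_0$ up to the first exit of $V_n$ from the ball with the same center as $\mathcal B$ and half its radius. Then $V_{n'}\in\mathcal B$. On $\mathcal B$, the first bound in Eq. (12) is a uniform Doeblin condition. With Eq. (S10), it gives

$$\|\bar\pi^n-\bar\pi_{V_n}\|_{L^1}\le C(e^{-cN}+N/n).$$

By Eq. (S8), up to and including the exit index,

$$V_n=V_{m_0}-\sum_{j=m_0}^{n-1}w_j\,G*A(V_j)+O(m_0^{-1/8})\quad\text{in }H.$$

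The values $W(\tau_n-\tau_{m_0})$ obey the same recursion with error $O(1/m_0)$. For $n\le m$, Gronwall's inequality gives

$$\|V_n-W(\tau_n-\tau_{m_0})\|_H\le Zm_0^{-1/8}e^{C_1\kappa\tau_m}.$$

By Eq. (3), $\kappa$ can be chosen so that $m_0\ge\sqrt m$ and $e^{C_1\kappa\tau_m}\le m^{1/32}$ for large $m$. The difference is then at most $Zm^{-1/32}$. So no exit occurs by index $m$, and every $\|V_m-V_*\|_{C^r}$ is negligible. This completes the proof of Theorem 1. ∎

### S6. The two instabilities

*Proof of Theorem 2(c).* Choose a smooth positive probability density $\mu(s_1)$ on $\mathbb T^2$ and a smooth function $\Psi$, and set

$$b=(T+\Delta T)\nabla\ln\mu+(\partial_2\Psi,-\partial_1\Psi)/\mu.$$

Then $\mu_*=\mu$. A perturbation $\psi$ of $V_\circ$ changes the steady density to first order by $\mu h$, where

$$\nabla\cdot\left[\begin{pmatrix}T\mu&\Psi\\-\Psi&T\mu\end{pmatrix}\nabla h+\mu\nabla\psi\right]=0.$$

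Write $h=K\psi$, modulo constants. Testing with $h$ bounds $K$ in the norm $|\cdot|_1$, independently of $\Psi$. Up to a positive factor, the linearization of Eq. (10) is $\mathcal G(K-1/\Delta T)$, where $\mathcal G$ is convolution with $G$.

Take $\Psi=\sqrt2\,\chi(s_1)\sin js_2$ and let $j\to\infty$. By locally periodic homogenization [20], $h$ converges weakly in $H^1$ to the solution with the effective coefficient matrix. In the cell problem the flux in direction 2 is constant, so the oscillating part of $\partial_2h$ is $\Psi\partial_1h/(T\mu)$. The effective matrix is therefore

$$\operatorname{diag}(a,T\mu),\qquad a=T\mu+\chi^2/(T\mu),$$

which is Taylor's shear dispersion [21]. Thus $K$ converges weakly to an operator $K_\infty$. Since $\mathcal G^{1/2}$ is compact, $\mathcal G^{1/2}(K-1/\Delta T)\mathcal G^{1/2}$ converges in norm. It has the same nonzero eigenvalues as the linearization. It therefore suffices to find an eigenvalue of $\mathcal G(K_\infty-1/\Delta T)$ with positive real part.

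Let $\theta(s_1)\in(0,1)$ be smooth, and let $\nu(s_1)$ be a smooth positive probability density. Choose $a\propto1/\nu$ and $T\mu=\theta a$, which determines a smooth $\chi>0$. For $\psi=\psi(s_1)$, the limit equation $(ah'+\mu\psi')'=0$ gives

$$Th'=-\theta\psi'+\nu\int\theta\psi'.$$

In terms of $z=\psi'$, the limit operator multiplied by $T$ is

$$z\longmapsto\mathcal G\Big[\nu\int\theta z-(\theta+T/\Delta T)z\Big].$$

Take $\theta=\theta_0(ms_1)$ and $\nu=\nu_0(ms_1)$ with even profiles, and restrict to even zero-mean $z$ of period $2\pi/m$. In the variable $x=ms_1$, the operator $e^{\delta^2m^2/2}\mathcal G$ tends in norm to the projection onto $\cos x$ as $m\to\infty$. The rescaled operator thus tends to one of rank one, with eigenvalue

$$2\Big(\int\nu_0\cos x\Big)\Big(\int\theta_0\cos x\Big)-2\int\theta_0\cos^2x-\frac{T}{\Delta T}.$$

Let $\nu_0$ concentrate at $0$, and let $\theta_0$ approach the indicator of $\{\cos x>0\}$. This eigenvalue tends to $2/\pi-1/2-T/\Delta T$, which is positive for $\Delta T\ge8T$. Choosing first $\theta_0$ and $\nu_0$, then $m$, and then $j$ proves the claim. ∎

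*Proof of Theorem 3.* At $V=0$, the difference $z=y-s$ is an autonomous diffusion with drift $-\lambda\sin z$ and diffusion coefficient $2T$. By translation invariance, $\pi_0$ is the product of the uniform law in $s$ and the density proportional to $e^{\lambda\cos z/(2T)}$ in $z$. So $V=0$ is a fixed point of both ODEs.

The density of $z$ decreases with $|z|$ on $[-\pi,\pi]$. Integrating the bound $|\varphi(z)-\varphi(0)|^2\le\pi|\int_0^z\varphi'^2|$ against it (with ordinary length in this inner integral) gives a Poincaré constant at most $\pi^2$. Hence $\pi_0$ satisfies a Poincaré inequality uniformly in $\lambda$.

Let $\pi_0h$ be the first-order response to $V=\epsilon\cos s$. Equation (S6) and this Poincaré inequality give $\|h\|_{\pi_0}\le C$, uniformly in $\lambda$. The angle $\xi=2y-s=s+2z$ has drift $V'(s)$ and diffusion coefficient $5T$, so

$$L_V\cos\xi=-V'(s)\sin\xi-5T\cos\xi.$$

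At first order in $\epsilon$, stationarity gives

$$5T\int\pi_0h\cos\xi=\int\pi_0\sin s\,\sin\xi=\tfrac12\int\pi_0\cos2z\longrightarrow\tfrac12\qquad(\lambda\to\infty).$$

Since $\|\cos\xi-\cos s\|_{\pi_0}\to0$, it follows that $\int\pi_0h\cos s\to1/(10T)$.

By translation invariance, $e^{is}$ is an eigenfunction of the derivative of $V\mapsto\bar\pi_V$ at $0$. Its eigenvalue $\alpha$ has $\operatorname{Re}\alpha=2\int\pi_0h\cos s\to1/(5T)$. The linearizations of Eqs. (4) and (10) have eigenvalues $G_1\alpha$ and $G_1(\alpha-1/\Delta T)$, respectively, and the claim follows. ∎

---

[1] A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. U.S.A. **99**, 12562 (2002).

[2] A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. **100**, 020603 (2008).

[3] J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. **112**, 240602 (2014).

[4] G. Bussi, A. Laio, and M. Parrinello, Phys. Rev. Lett. **96**, 090601 (2006).

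[5] B. Jourdain, T. Lelièvre, and P.-A. Zitt, Ann. Appl. Probab. **31**, 2441 (2021).

[6] A. Badanin and O. Rogacheva, arXiv:2611.36619.

[7] G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, J. Stat. Phys. **171**, 220 (2018).

[8] M. Benaïm and C.-E. Bréhier, Commun. Math. Sci. **17**, 81 (2019).

[9] T. Lelièvre, L. Maurin, and P. Monmarché, ESAIM: Math. Model. Numer. Anal. **56**, 529 (2022).

[10] M. Iannuzzi, A. Laio, and M. Parrinello, Phys. Rev. Lett. **90**, 238302 (2003).

[11] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Ann. Appl. Probab. **15**, 1433 (2005).

[12] P. Tarrès, B. Tóth, and B. Valkó, Ann. Probab. **40**, 695 (2012); M. Benaïm, I. Ciotir, and C.-E. Gauthier, Stoch. Partial Differ. Equ. Anal. Comput. **3**, 506 (2015).

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. (Springer, Berlin, 1983).

[14] G. Stampacchia, Ann. Inst. Fourier **15**, 189 (1965).

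[15] T. Lelièvre, M. Rousset, and G. Stoltz, Nonlinearity **21**, 1155 (2008).

[16] G. M. Lieberman, *Second Order Parabolic Differential Equations* (World Scientific, Singapore, 1996).

[17] D. Ornstein and L. Sucheston, Ann. Math. Stat. **41**, 1631 (1970); S. R. Foguel, Israel J. Math. **10**, 275 (1971).

[18] D. L. McLeish, Ann. Probab. **3**, 829 (1975).

[19] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert* (North-Holland, Amsterdam, 1973).

[20] G. Allaire, SIAM J. Math. Anal. **23**, 1482 (1992).

[21] G. I. Taylor, Proc. R. Soc. A **219**, 186 (1953).
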